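\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{problem}[theorem]{Problem}
\newproof{proof}{Proof}

\newcommand{\eps}{\varepsilon}
\newcommand{\act}{\mathrm{act}}

\begin{document}

\begin{frontmatter}

\title{Conflict-Preserving Abstractions in Coordination Control:\\ EXPTIME-Completeness and a Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In coordination control, conflicts between subsystems are detected and resolved on abstractions over the coordinator alphabet, usually on projections with the observer property. The weakest condition that makes an abstraction sound for every choice of the other subsystems is the conflict preorder. For automata with all states marked, it is the fair testing preorder. In this paper, we prove that both preorders and their equivalences are EXPTIME-complete, even for two events and one fixed three-state abstraction. Moreover, no algorithm running in time $2^{o(n)}$ can tell whether an $n$-state automaton is equivalent to one with three states or cannot be reduced even by one percent. We then classify the fixed nonblocking abstractions that ignore at least two events. For each of them, verifying soundness is in P, PSPACE-complete, or EXPTIME-complete, and it is decidable which case holds.
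\end{abstract}
\end{frontmatter}

\section{Introduction}
In this paper, we determine what it costs to give up the observer property in the nonblocking control of modular discrete-event systems. Such a system is a synchronous product of generators in the sense of Ramadge and Wonham~\cite{RW}. Its components are in conflict if the product can reach a state from which no marked state is reachable.

Komenda, Masopust and van Schuppen~\cite{KMS} compute local supervisors first and add a supervisor on the coordinator alphabet at the very end. For prefix-closed specifications, this removes the observer and control consistency assumptions from the computation of a conditionally controllable sublanguage. For general specifications, their results assume that certain languages are nonconflicting. To deal with this assumption, they refer to compositional verification, cf.~\cite{FM}, and to a coordinator for nonblockingness~\cite{JDEDS}. Both methods replace each subsystem by a smaller abstraction. The coordinator of~\cite{JDEDS} uses projections with the observer property~\cite{WW}. This property is easy to verify, but enforcing it may require many additional coordinator events. Can this restriction be relaxed as well?

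The weakest possible replacement is known. An abstraction $A$ of $G$ is sound if every system that is nonconflicting with $A$ is nonconflicting with $G$. This is the conflict preorder of Malik, Streader and Reeves~\cite{MSR}. It extends the fair (should) testing preorder, introduced in 1995 by Brinksma, Rensink and Vogler~\cite{BRV} and by Natarajan and Cleaveland~\cite{NC}. Rensink and Vogler~\cite{RV} decided fair testing in exponential time, and Ware and Malik~\cite{WM} did the same for the conflict preorder. To our knowledge, the best lower bound has been the PSPACE-hardness inherited from language inclusion, and the exact complexity has remained open.

We close this gap. The two preorders and their equivalences are EXPTIME-complete and need time $2^{\Theta(n)}$, already for a fixed three-state abstraction over two events (Theorem~\ref{thm:main}). Unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$, validating the abstraction of one subsystem is therefore harder than verifying that a whole modular system is nonblocking. We also show, without any complexity assumption, that the size of a smallest conflict equivalent automaton has essentially no nontrivial approximation in subexponential time (Theorem~\ref{thm:size}).

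We then ask which abstractions cause the difficulty. Theorem~\ref{thm:tri} answers this for every fixed nonblocking abstraction that ignores at least two coordinator events. Soundness is in P, PSPACE-complete, or EXPTIME-complete. Informally, the second case arises when the abstraction can force its environment to continue forever, and the third when it can force the environment to branch forever. If the abstraction must be conflict equivalent to the subsystem and mark the same language, then the observers are the only tractable members of this class, unless $\mathrm{P}=\mathrm{PSPACE}$ (Proposition~\ref{prop:obs}).

Several ingredients are borrowed. Lemma~\ref{lem:crit} is a dual form of the characterizations in~\cite{RV,WM}. Automata that guess an error in a computation go back to Meyer and Stockmeyer~\cite{MS}, and to Reif~\cite{Reif} for games. Classification by a fixed right-hand side follows Hunt, Rosenkrantz and Szymanski~\cite{HRS}, and a boundary between linear and branching behavior also appears in the work of Lutz and Sabellek~\cite{LS} on ontology-mediated queries. Our polynomial-space algorithm uses the halving argument of Bor\r{u}vka's spanning tree algorithm.

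Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:problem} states the problem and characterizes soundness. Section~\ref{sec:general} proves the general lower bounds. Section~\ref{sec:fixed} contains the classification and an example of each case. Section~\ref{sec:concl} concludes, and the appendix provides the encodings of computations.

\section{Preliminaries and definitions}\label{sec:prelim}
Throughout, $\Sigma$ is the coordinator alphabet. For $T\subseteq\Sigma^*$, we write $\overline{T}$ for the set of prefixes of its words, and $r^{-1}T=\{t\mid rt\in T\}$. A language is {\em prefix-free\/} if none of its words is a proper prefix of another.

\paragraph{Automata}
An {\em automaton\/} $G=(Q,\Sigma,\delta,I,F)$ is finite and nondeterministic. It has a nonempty set $I$ of initial states and a set $F$ of marked states. Unreachable states are always discarded. A {\em generator\/} is a deterministic automaton. We put $G(s)=\delta(I,s)$ and $L(G)=\{s\mid G(s)\neq\emptyset\}$. For a state or a set of states $Y$, let $M(Y)=\{t\mid\delta(Y,t)\cap F\neq\emptyset\}$, and let $L_m(G)=M(I)$. The set $\act(y)$ consists of the events enabled at $y$, together with a special symbol $\omega$ if $y$ is marked. The automaton is {\em complete\/} if every event is enabled everywhere, and {\em nonblocking\/} if $M(y)\neq\emptyset$ for all $y$. It {\em ignores\/} an event $c$ if $\delta(y,c)=\{y\}$ for all $y$. This is how a component of a synchronous product treats an event outside its own alphabet.

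\paragraph{Conflict preorder and fair testing}
For automata $G$ and $C$ over $\Sigma$, the synchronous product $G\parallel C$ is nonblocking if and only if $M(y)\cap M(z)\neq\emptyset$ for all words $s$ and all $y\in G(s)$, $z\in C(s)$. We write $G\lesssim A$ if, for every automaton $C$, nonblockingness of $A\parallel C$ implies that of $G\parallel C$. We call $C$ a {\em context}. The automata are {\em conflict equivalent}, $G\simeq A$, if $G\lesssim A$ and $A\lesssim G$. The definition gives the following sufficient condition:
\begin{equation}\label{eq:suff}
\text{if for all $s$ and $y\in G(s)$ there is $x\in A(s)$ with $M(x)\subseteq M(y)$, then $G\lesssim A$.}
\end{equation}
Suppose that all states of $G$ and $A$ are marked, and read the marked states of $C$ as those in which a test can report success. Then $\lesssim$ is the {\em fair testing preorder\/}~\cite{RV,MSR}. The proof of Lemma~\ref{lem:crit} shows that admitting infinite contexts makes no difference.

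\paragraph{Subsystems and their views}
A subsystem is a generator $H$ over $\Sigma$ and some private events. Let $P$ erase the private events. The {\em view\/} of $H$ is the following automaton over $\Sigma$ with the states of $H$. It has an $a$-transition from $y$ to $y'$ if a word with projection $a$ leads from $y$ to $y'$. A state is initial if it is reached by private events only, and marked if private events lead from it to a marked state of $H$. Subsystems with disjoint private alphabets have a nonblocking product if and only if their views do, since the reachable and the coreachable tuples of states are the same.

Conversely, an automaton can be turned into a subsystem by inserting a new state at the start and one for each state and enabled event. In the new states, private events select the next state. By~\eqref{eq:suff}, the view of this subsystem is conflict equivalent to the automaton. We may therefore work with automata over $\Sigma$ only.

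\paragraph{Observers}
A nonblocking automaton $A$ is an {\em observer\/} if, for every $s$, all states of $A(s)$ have the same marked language. By induction on the length of words, this is equivalent to all states of each $A(s)$ having the same set $\act$. The view of a nonblocking subsystem $H$ is an observer exactly when $P$ is an $L_m(H)$-observer in the sense of~\cite{WW,KMS}.

\section{Sound abstractions}\label{sec:problem}
A context may stand for the remaining subsystems together with a supervisor on the coordinator alphabet. This leads to the following problem.

\begin{problem}[Soundness of an abstraction]\label{prob}
Given automata $G$ and $A$ over $\Sigma$, decide whether $G\lesssim A$. If $A$ is fixed and only $G$ is the input, we denote the problem by $\mathrm{Sound}(A)$.
\end{problem}

The next notion describes what a context has to offer in order to avoid a conflict.

\begin{definition}[Serving]
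A language $T$ {\em serves\/} a set $X$ of states of an automaton if, for every $r\in\overline{T}\cup\{\eps\}$ and every $x\in\delta(X,r)$, there is $t\in M(x)$ with $rt\in T$.
\end{definition}

A language serving a nonempty set is nonempty. In a nonblocking automaton, $\Sigma^*$ serves every set.

\begin{lemma}\label{lem:serve}
Let $T$ serve $X$.
\begin{enumerate}
\item[(a)] The language $T\cap M(X)$ serves $X$, and $r^{-1}T$ serves $\delta(X,r)$ for every $r\in\overline{T}$.
\item[(b)] Let $R\subseteq\overline{T}$ be prefix-free, and let $T_r$ serve $\delta(X,r)$ for each $r\in R$. Then $T'=(T\setminus R\Sigma^*)\cup\bigcup_{r\in R}rT_r$ serves $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the definition. For (b), let $u\in\overline{T'}\cup\{\eps\}$ and $x\in\delta(X,u)$. If $u$ has a prefix $r\in R$, then $T_r$ provides a continuation for $x$. Otherwise $u\in\overline{T}\cup\{\eps\}$, and there is $t\in M(x)$ with $ut\in T$. If $ut\notin R\Sigma^*$, we are done. If $ut$ has a prefix $r\in R$, follow the run from $x$ to the end of $r$. It is then in a state of $\delta(X,r)$, from which it can be completed by a word of $T_r$.
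\qed\end{proof}

We refer to the operation in (b) as {\em replacing $T$ below $R$}.

A {\em pair\/} $\alpha=(Y_\alpha,X_\alpha)$ consists of a set of states of $G$ and a set of states of $A$. We put $\alpha\cdot t=(\delta(Y_\alpha,t),\delta(X_\alpha,t))$. The {\em path\/} of $t$ from $\alpha$ is the sequence of pairs $\alpha\cdot r$ for the prefixes $r$ of $t$. The pair $\alpha$ is {\em separable\/} if some language serves $X_\alpha$ and is disjoint from $M(Y_\alpha)$.

\begin{lemma}[cf.~\cite{RV,WM}]\label{lem:crit}
We have $G\not\lesssim A$ if and only if there are $s$ and $y\in G(s)$ such that $(\{y\},A(s))$ is separable and $(\emptyset,A(r))$ is separable for all prefixes $r$ of $s$. The latter condition always holds if $A$ is nonblocking. Every separable pair has a regular witness. Problem~\ref{prob} is decidable in time $2^{O(n)}|\Sigma|^{O(1)}$, where $n$ is the total number of states.
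\end{lemma}
\begin{proof}
Call a set $W$ of pairs stable if, for all $\alpha\in W$ and $x\in X_\alpha$, some word of $M(x)\setminus M(Y_\alpha)$ has its path from $\alpha$ inside $W$. The separable pairs form a stable set by Lemma~\ref{lem:serve}(a). Conversely, let $W$ be stable and $\alpha\in W$. The words outside $M(Y_\alpha)$ whose paths stay in $W$ form a regular language that serves $X_\alpha$. Thus the separable pairs form the largest stable set, which is computed by repeatedly deleting the pairs that violate stability. The time bound follows once the criterion is proved.

(Only if) Let $A\parallel C$ be nonblocking, and let $y\in G(s)$ and $z\in C(s)$ satisfy $M(y)\cap M(z)=\emptyset$. For any $r$ and $z'\in C(r)$, the language $M(z')$ serves $A(r)$. Indeed, for $u\in\overline{M(z')}\cup\{\eps\}$ there is a state in $\delta(z',u)$, and it has a marked word in common with each state of $A(ru)$. Apply this to the states on a run leading to $z$.

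(If) Let $U$ be the regular set of words all of whose prefixes $r$ have $(\emptyset,A(r))$ separable. It contains $s$, and it serves $A(\eps)$ by Lemma~\ref{lem:serve}(a). Let $T$ be a regular witness for $(\{y\},A(s))$. By Lemma~\ref{lem:serve}(b), $U'=(U\setminus s\Sigma^*)\cup sT$ serves $A(\eps)$. Let $C$ be a generator with $L_m(C)=U'$ and $L(C)=\overline{U'}\cup\{s\}$. Then $A\parallel C$ is nonblocking, whereas $G\parallel C$ blocks after $s$ in the state with first component $y$.
\qed\end{proof}

\section{Complexity of conflict-preserving abstraction}\label{sec:general}
Let $A_0$ be the automaton over $\{a,b\}$ with states $p,q_a,q_b$, all marked, with initial state $p$, and with transitions
\[
\delta(p,a)=\delta(p,b)=\{q_a,q_b\},\qquad \delta(q_a,a)=\delta(q_b,b)=\{p\}.
\]
It repeatedly accepts any event and then answers with an event of its own choice. Note that $M(p)=\Sigma^*$ and $M(q_e)=\{\eps\}\cup e\Sigma^*$ for $e=a,b$.

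\subsection{The general case}
\begin{theorem}\label{thm:main}
The conflict preorder, conflict equivalence, the fair testing preorder, and fair testing equivalence of finite automata are EXPTIME-complete. Both $G\lesssim A_0$ and $G\simeq A_0$ are EXPTIME-hard for automata $G$ over $\{a,b\}$ with one initial state and all states marked. There is a constant $\kappa>1$ such that neither of these two problems is decidable in time $O(\kappa^n)$, where $n$ is the number of states of $G$.
\end{theorem}

The criterion of Lemma~\ref{lem:crit} ranges over all states of $G$, and one state with a small language can make the abstraction unsound. A reduction must therefore control every state. We use the following games.

A {\em checker\/} is a complete automaton $N$ over an alphabet $\Lambda\times\Theta$ with one initial state $y_0$ and an absorbing state $\top\neq y_0$. In each round, Prover chooses an element of $\Lambda$, and then Refuter chooses an element of $\Theta$. Refuter {\em wins from $y$\/} if at some time $\top\in\delta(y,\pi)$, where $\pi$ is the word played so far. The checker is {\em positive\/} if Prover has a strategy that prevents Refuter from winning from $y_0$. It is {\em negative\/} if Refuter has a winning strategy from every state. Lemma~\ref{lem:checker} in the appendix shows that these two cases are hard to distinguish.

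\paragraph{Construction}
Let $N$ be a checker with $|\Theta|=3$, and let $m$ be odd. Choose $k\ge2$ with $2^{k-1}\ge|\Lambda|$. A {\em block\/} is a word $e_1u_1\cdots e_ku_k$ of $2k$ letters from $\{a,b\}$. By a fixed surjection, $e_1\cdots e_{k-1}$ encodes an element $\lambda\in\Lambda$. By a fixed bijection, $u_{k-1}u_k$ encodes an element $\theta\in\Theta\cup\{\mathrm{exit}\}$. The automaton $G_{N,m}$ has all states marked and consists of the following parts.
\begin{enumerate}
\item A copy of $A_0$, and a state $\top$ with loops on $a$ and $b$.
\item States $(y,z)$, where $y\neq\top$ is a state of $N$ and $z$ is a proper prefix of a block. Each letter is appended to $z$. When a letter completes a block encoding $(\lambda,\theta)$ with $\theta\in\Theta$, the automaton moves to any $(y',\eps)$ with $y'\in\delta(y,(\lambda,\theta))$, where $(\top,\eps)$ means $\top$. There is no transition on a letter that completes an exit block.
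\item A path $g_0\xrightarrow{a}g_1\xrightarrow{a}\cdots\xrightarrow{a}g_m\xrightarrow{b}(y_0,\eps)$. Every $g_i$ also moves to $\top$ on both letters. The only initial state is $g_0$, which in addition has the transitions of $p$.
\end{enumerate}

\begin{lemma}\label{lem:red}
If $N$ is negative, then $G_{N,m}\simeq A_0$. If $N$ is positive, then $(\{(y_0,\eps)\},\{p\})$ is separable and $G_{N,m}\not\lesssim A_0$.
\end{lemma}
\begin{proof}
Write $G=G_{N,m}$. For $s\neq\eps$, the states of the copy of $A_0$ in $G(s)$ are exactly those of $A_0(s)$, and $M(g_0)=M(p)$. Hence $A_0\lesssim G$ by~\eqref{eq:suff}.

Let $N$ be negative, and suppose that $T$ serves $A_0(s)$ and is disjoint from $M(g)$ for some $g\in G(s)$. Then $g\notin A_0(s)$ and $M(g)\neq\Sigma^*$, so $g=(y,z)$. Since $m$ is odd, $|s|$ and $|z|$ have the same parity. Consider any $r\in\overline{T}$ with $\delta(g,r)\neq\emptyset$. All states are marked, so $r\notin T$, and some letter extends $r$ within $\overline{T}$. If $|sr|$ is odd, then both letters do, because $q_a$ and $q_b$ must be served by nonempty words.

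We can thus walk along $\overline{T}$, with $T$ supplying the letters $e_i$ while we choose the letters $u_i$. The last letter of the current block is ours, so we can complete this block without exiting. As $N$ is complete, some state $(y',\eps)$ is reached. In each later block, $\lambda$ is fixed before we choose $u_{k-1}$ and $u_k$. We follow Refuter's winning strategy from $y'$ and obtain $r\in\overline{T}$ with $\top\in\delta(g,r)$. An extension of $r$ then lies in $T\cap M(g)$, a contradiction. Lemma~\ref{lem:crit} gives $G\lesssim A_0$.

Let $N$ be positive. Let $T$ consist of the nonempty sequences of blocks in which exactly the last block is an exit block and every $\lambda$ follows Prover's strategy. No run from $(y_0,\eps)$ on such a word enters $\top$, so every run ends before the exit block is completed. Hence $T$ is disjoint from $M((y_0,\eps))$. The letters $u_i$ are unconstrained, because a block that is not an exit block can be followed by one that is. So every $r\in\overline{T}$ of odd length has both $ra$ and $rb$ in $\overline{T}$, and $T$ serves $\{p\}$. Apply Lemma~\ref{lem:crit} with $s=a^mb$.
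\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The upper bounds follow from Lemma~\ref{lem:crit}. Let $\mathcal{L}\in\mathrm{DTIME}(2^{O(n)})$, and let $N_w$ be the checker of Lemma~\ref{lem:checker}(a). The automaton $G_{N_w,1}$ has $O(|w|)$ states and is computable in polynomial time. By Lemma~\ref{lem:red}, each of $G_{N_w,1}\lesssim A_0$ and $G_{N_w,1}\simeq A_0$ is equivalent to $w\notin\mathcal{L}$. By padding, $\mathcal{L}$ can be chosen EXPTIME-complete. By the time hierarchy theorem, it can also be chosen so that it is not decidable in time $O(2^n)$, which gives the last claim.
\qed\end{proof}

\subsection{The size of an abstraction}
One might be content with a small abstraction instead of a smallest one. This does not make the task easier.

\begin{theorem}\label{thm:size}
For every $0<\eta<1$ there is $\kappa>1$ such that no algorithm running in time $O(\kappa^n)$ distinguishes the following two cases for $n$-state automata $G$ over $\{a,b\}$ with all states marked:
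\begin{enumerate}
\item[(i)] $G$ is conflict equivalent to the three-state automaton $A_0$;
\item[(ii)] every automaton conflict equivalent to $G$ has more than $(1-\eta)n$ states.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $N$ be positive, $G=G_{N,m}$, and $H\simeq G$. We show that $H$ has more than $m$ states. By Lemmata~\ref{lem:crit} and~\ref{lem:red}, a regular language $T$ serves $\{p\}$ and is disjoint from $M((y_0,\eps))$. For odd $i$, let $C_i$ be a nonblocking generator marking $\overline{\{a^i\}}\cup a^ibT$. Then $G\parallel C_m$ is blocking. For odd $i\neq m$, the product $G\parallel C_i$ is nonblocking, because all states of $G$ are marked and $G(a^ib)=\{p,\top\}$.

A nonblocking generator marking $\overline{\{a^j\}}$ has no conflict with $G$, and hence none with $H$. So all states of $H(a^j)$ are marked, for every $j$. The conflict of $H$ with $C_m$ therefore arises at a state $h\in H(a^mbr)$, where $r\in\overline{T}$ and $M(h)\cap r^{-1}T=\emptyset$. If $H$ had at most $m$ states, a run to $h$ would contain a cycle of some length $\ell\ge1$ within $a^m$. Then $h\in H(a^{m+2\ell}br)$, and $H\parallel C_{m+2\ell}$ would be blocking, a contradiction.

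Now $G_{N_w,m}$ has $n\le m+D|w|$ states for a constant $D$. Let $m$ be the least odd number with $\eta m\ge D|w|$. Then $n=O(|w|)$ and $(1-\eta)n\le m$. Case (i) holds for $w\notin\mathcal{L}$ and case (ii) for $w\in\mathcal{L}$, and we conclude as in Theorem~\ref{thm:main}.
\qed\end{proof}

In particular, every procedure that computes a conflict equivalent automaton in time $2^{o(n)}$ returns more than $(1-\eta)n$ states on infinitely many inputs for which three states suffice.

\section{Verification of a fixed abstraction}\label{sec:fixed}
In this section, $A$ is a fixed nonblocking automaton over $\Sigma$.

\begin{definition}[Loops and forks]\label{def:fork}
Let $X=A(s_0)\neq\emptyset$ for some word $s_0$. A {\em pattern of degree $m$\/} at $X$ consists of a language $K$ and pairwise disjoint languages $V_1,\dots,V_m$. Their union $V=V_1\cup\dots\cup V_m$ is prefix-free, $K\cap V\Sigma^*=\emptyset$, and $\delta(X,v)=X$ for all $v\in V$. Moreover,
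\begin{enumerate}
\item[(P1)] $K\cup V\Sigma^*$ serves $X$;
\item[(P2)] $M(x)\cap K\neq\emptyset$ for every $x\in X$;
\item[(P3)] every sublanguage of $K\cup V\Sigma^*$ that serves $X$ intersects each of $V_1\Sigma^*,\dots,V_m\Sigma^*$.
\end{enumerate}
A {\em loop\/} of $A$ is a pattern of degree one, and a {\em fork\/} is a pattern of degree two.
\end{definition}

Thus every state of $X$ can terminate within $K$, and yet a context confined to the pattern must allow a return to $X$ in each of $m$ ways. Merging $V_1$ and $V_2$ turns a fork into a loop.

\begin{theorem}\label{thm:tri}
Let $A$ be a nonblocking automaton that ignores at least two events.
\begin{enumerate}
\item[(i)] If $A$ has no loop, then $\mathrm{Sound}(A)$ is in P.
\item[(ii)] If $A$ has a loop but no fork, then $\mathrm{Sound}(A)$ is PSPACE-complete.
\item[(iii)] If $A$ has a fork, then $\mathrm{Sound}(A)$ is EXPTIME-complete.
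\end{enumerate}
Given $A$, it is decidable which case holds. The upper bounds do not need the ignored events.
\end{theorem}

Decidability is Lemma~\ref{lem:rabin} in the appendix, and membership in EXPTIME is Lemma~\ref{lem:crit}. The remaining claims are Propositions~\ref{prop:hard}, \ref{prop:P} and~\ref{prop:pspace}.

\subsection{Lower bounds}
\begin{proposition}\label{prop:hard}
Let $A$ ignore two events $c$ and $d$. Then $\mathrm{Sound}(A)$ is PSPACE-hard if $A$ has a loop, and EXPTIME-hard if $A$ has a fork.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:rabin}, we may assume that the pattern consists of regular languages. A fork yields the pattern of degree three formed by $K\cup V_2K$ and $V_1,V_2V_1,V_2V_2$. Here (P1) follows by replacement below $V_2$, (P2) is inherited, and (P3) follows by applying (P3) twice with Lemma~\ref{lem:serve}(a). So let $K,V_1,\dots,V_m$ be a regular pattern at $X=A(s_0)$, with $m=1$ for a loop and $m=3$ for a fork. Note that $\eps\notin V$ by (P2). By Lemma~\ref{lem:checker}, it suffices to transform a checker $N$ with $\Theta=\{1,\dots,m\}$ into an automaton $G$ such that $G\lesssim A$ if $N$ is negative and $G\not\lesssim A$ if $N$ is positive.

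\emph{Construction.} Fix $k\ge1$ and a surjection $\lambda:\{c,d\}^k\to\Lambda$. Call a word $u$ {\em settled\/} if some sublanguage of $u^{-1}K$ serves $\delta(X,u)$. This depends only on $u^{-1}K$ and $\delta(X,u)$, so the settled words form a fixed regular language. The empty word is not settled by (P3), and no word of $V$ is settled.

We first define an automaton $G'$. It has a marked state $\top$ with loops on all events. It begins with a path reading $s_0$, whose states before the end are marked and also move to $\top$ on every event. It then works in rounds, each of which starts with a state $y\neq\top$ of $N$. The first round starts with $y_0$. A round has two phases.
\begin{enumerate}
\item The automaton reads a word $z\in\{c,d\}^k$. Until $z$ is complete, its states are marked, and every other event leads to $\top$.
\item It then reads a word $u$ deterministically. Its state is marked if and only if $u\notin K$. There is no transition that would make $u$ settled. When $u$ becomes a word of $V_j$, the automaton chooses $y'\in\delta(y,(\lambda(z),j))$. It enters $\top$ if $y'=\top$, and otherwise starts a new round with $y'$.
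\end{enumerate}
The number of states of $G'$ is linear in that of $N$. If $s$ leads $G'$ into the first phase, then $A(s)=X$. If it leads to position $u$ of the second phase, then $A(s)=\delta(X,u)$.

Let $G$ be the product of $G'$ with the subset automaton of $A$, from which the empty set is omitted. A state $(g,A(s))$ of $G$ has the marked language $M(g)\cap M(A(s))$. By Lemmata~\ref{lem:serve}(a) and~\ref{lem:crit}, $G\not\lesssim A$ holds if and only if there are $s\in L(A)$, $g\in G'(s)$, and a language $T$ that serves $A(s)$ and is disjoint from $M(g)$.

\emph{Positive checkers.} The language $V^*K$ serves $X$. Indeed, after any of its prefixes, (P1) lets each current state either terminate within $K$ or reach the end of the next word of $V$. In the latter case it is in $X$, and it terminates within $K$ by (P2).

Let $T$ consist of the words $z_1v_1\cdots z_iv_iz_{i+1}u$ with $i\ge0$, $v_1,\dots,v_i\in V$ and $u\in K$. Here $z_h\in\{c,d\}^k$ is a fixed code of Prover's move after Refuter has played the indices of the sets $V_j$ containing $v_1,\dots,v_{h-1}$. Since $A$ ignores $c$ and $d$, the language $T$ serves $X$ as well. A run of $G'$ on a word of $T$, from the start of the first round, never enters $\top$. If it survives, it ends at a position $u\in K$, which is unmarked. Hence $G\not\lesssim A$.

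\emph{Negative checkers.} Suppose that $s,g,T$ as above exist. Then $M(g)\neq\Sigma^*$, so $g$ lies within a round. No $r\in\overline{T}$ satisfies $\top\in\delta(g,r)$. If $r\in\overline{T}$ and $g'\in\delta(g,r)$, then $r^{-1}T$ serves $A(sr)$ and is disjoint from $M(g')$, so the following observations can be applied repeatedly.

If $g$ is in the first phase, then $\eps\notin T$, and every word of $T$ begins with $c$ or $d$. Thus a word of $\overline{T}$ completes this phase.

Let $g$ be at position $u$ of the second phase. Let $R$ be the set of prefix-minimal words $r\in\overline{T}$ for which $ur$ is settled or belongs to $V$. On each word of $T\setminus R\Sigma^*$, the state $g$ has a run within this phase. The run ends in an unmarked state, so the word lies in $u^{-1}K$. Below each $r\in R$ with $ur$ settled, replace $T$ by a sublanguage of $(ur)^{-1}K$ that serves $\delta(X,ur)$. The result serves $\delta(X,u)$ and is contained in
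\[
u^{-1}K\ \cup\ \{r\in R\mid ur\in V\}\,\Sigma^*.
\]
Since $u$ is not settled, some $r\in R$ has $ur\in V$. If $u=\eps$, then (P3) gives such an $r$ in every $V_j$. By the minimality of $r$, the automaton $G'$ can read it from $g$.

Consequently, we can finish the current round within $\overline{T}$. In each later round, $T$ supplies an element of $\Lambda$, and then we choose $j$. Refuter's strategy yields $r\in\overline{T}$ with $\top\in\delta(g,r)$, a contradiction.
\qed\end{proof}

\subsection{Upper bounds}
Let $G$ be the input. A {\em local failure\/} is a word $s$ and a state $y\in G(s)$ such that $\act(x)\not\subseteq\act(y)$ for all $x\in A(s)$. This includes the case $A(s)=\emptyset$. A local failure implies $G\not\lesssim A$. A witness for $(\{y\},A(s))$ is the union of the languages $e\Sigma^*$ over all events $e\notin\act(y)$, together with $\eps$ if $y$ is unmarked. Local failures can be found in polynomial time in the product of $G$ with the complete subset automaton of $A$. In the rest of this subsection, we assume that there is none.

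A pair $(Y,X)$ is {\em live\/} if $\emptyset\neq Y\subseteq G(s)$ and $X=A(s)$ for some $s$. In that case $X\neq\emptyset$. A successor of a live pair is live or has an empty first component. For a set $S$ of live pairs and a live pair $\alpha$, put
\[
T_S(\alpha)=\{t\notin M(Y_\alpha)\mid\text{all live pairs on the path of $t$ from $\alpha$ belong to $S$}\}.
\]
A {\em trap\/} is a nonempty set $S$ of live pairs such that $M(x)\cap T_S(\alpha)\neq\emptyset$ for all $\alpha\in S$ and $x\in X_\alpha$. It is {\em minimal\/} if no proper subset is a trap.

\begin{lemma}\label{lem:trap}
We have $G\not\lesssim A$ if and only if there is a trap. If $S$ is a trap and $\alpha\in S$, then $T_S(\alpha)$ serves $X_\alpha$. If $S$ is minimal, $\alpha,\beta\in S$, and $T\subseteq T_S(\alpha)$ serves $X_\alpha$, then $\alpha\cdot r=\beta$ for arbitrarily long words $r\in\overline{T}$.
\end{lemma}
\begin{proof}
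Let $S$ be a trap and $\alpha\in S$. A prefix of a word of $T_S(\alpha)$ leads either to a pair of $S$ or to a pair with empty first component. In the first case, the definition of a trap provides the required continuations. In the second, all continuations are allowed and $A$ is nonblocking. Hence $T_S(\alpha)$ serves $X_\alpha$, and $G\not\lesssim A$ by Lemma~\ref{lem:crit}.

Conversely, let $\alpha$ be live, and let $T$ serve $X_\alpha$ and be disjoint from $M(Y_\alpha)$. For $n\ge0$, let $S_n$ be the set of live pairs $\alpha\cdot r$ with $r\in\overline{T}$ and $|r|\ge n$. We claim that $S_n\neq\emptyset$. Otherwise there is $r\in\overline{T}$ such that $\alpha\cdot r=(Y,X)$ is live but no one-letter extension of $r$ in $\overline{T}$ leads to a live pair. Each $x\in X$ has a word in $M(x)\cap r^{-1}T$. If this word is empty, then $x$ is marked and no state of $Y$ is. If not, its first event is enabled at $x$ but nowhere in $Y$. This is a local failure, so the claim holds.

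By Lemma~\ref{lem:serve}(a), each $S_n$ is a trap. With Lemma~\ref{lem:crit}, this proves the first statement. Under the hypotheses of the last statement, $S_n\subseteq S$, and hence $S_n=S$ for all $n$.
\qed\end{proof}

\begin{proposition}\label{prop:P}
If $A$ has no loop, then $G\lesssim A$ holds exactly when there is no local failure. In particular, $\mathrm{Sound}(A)$ is in P.
\end{proposition}
\begin{proof}
Suppose that there is no local failure and $G\not\lesssim A$. Take a minimal trap $S$, a pair $\alpha\in S$, and $T=T_S(\alpha)$. Choose $n$ such that each $x\in X_\alpha$ has a word of length at most $n$ in $M(x)\cap T$. Let $V$ consist of the prefix-minimal words among those $r\in\overline{T}$ with $|r|>n$ and $\alpha\cdot r=\alpha$, and let $K=T\setminus V\Sigma^*$. Replacing $T$ below $V$ by $\Sigma^*$ gives (P1), and the choice of $n$ gives (P2). By Lemma~\ref{lem:trap}, no sublanguage of $K$ serves $X_\alpha$, which is (P3). Thus $A$ has a loop.
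\qed\end{proof}

A trap may be exponentially large, and its pairs may depend on each other cyclically. We show that in the absence of forks one exit always suffices for leaving a part of a minimal trap. This allows us to find a trap without storing it.

Let $\alpha$ be a live pair, $Z$ a set of live pairs, and $\beta$ a live pair or a new symbol $\bot$. We say that $\alpha$ {\em escapes through $Z$ to $\beta$\/} if every $x\in X_\alpha$ satisfies one of the following conditions:
\begin{itemize}
\item $M(x)\cap T_Z(\alpha)\neq\emptyset$;
\item there is a word $t$ with $\delta(x,t)\neq\emptyset$ and $\alpha\cdot t=\beta$ such that all pairs on its path before the last one belong to $Z$.
\end{itemize}
For $\beta=\bot$, only the first condition is possible. Escaping is preserved when $Z$ is enlarged.

\begin{lemma}\label{lem:exit}
Let $A$ have no fork, let $S$ be a minimal trap, and let $\alpha\in Z\subsetneq S$. Then $\alpha$ escapes through $Z$ to some $\beta\in S\setminus Z$.
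\end{lemma}
\begin{proof}
Put $X=X_\alpha$. For $B\subseteq S\setminus Z$, let $T^B$ consist of the words of $T_S(\alpha)$ whose path either avoids $S\setminus Z$ or enters it for the first time at a pair of $B$. Choose $B$ minimal such that $T^B$ has a sublanguage $T$ serving $X$. Such a set exists, since $T^{S\setminus Z}=T_S(\alpha)$. If $B\subseteq\{\beta\}$ for some $\beta\in S\setminus Z$, we are done. Indeed, for each $x\in X$ take a word of $M(x)\cap T$ and cut it at its first visit to $\beta$, if there is one.

Otherwise, split $B$ into nonempty sets $B_1$ and $B_2$. Choose $n$ such that each $x\in X$ has a word of length at most $n$ in $M(x)\cap T$. Consider the words $r\in\overline{T}$ with $|r|>n$ and $\alpha\cdot r=\alpha$ whose path visits $S\setminus Z$. Let $V$ be the set of prefix-minimal ones. Let $V_j$ consist of those words of $V$ whose first visit to $S\setminus Z$ is in $B_j$, and put $K=T\setminus V\Sigma^*$. Conditions (P1) and (P2) hold as in Proposition~\ref{prop:P}.

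To prove (P3), suppose that a sublanguage $T'$ of $K\cup V\Sigma^*$ serves $X$ and misses, say, $V_1\Sigma^*$. Replace $T'$ below each $r\in V\cap\overline{T'}$ by $r^{-1}T$. We obtain a language $T''\subseteq T$ that serves $X$ and misses $V_1\Sigma^*$. By the minimality of $B$, it is not contained in $T^{B_2}$. So some $r\in\overline{T''}$ enters $S\setminus Z$ for the first time at its end, at a pair $\gamma\in B_1$. The language $r^{-1}T''\subseteq T_S(\gamma)$ serves $X_\gamma$. By Lemma~\ref{lem:trap}, $r$ extends to a word of $\overline{T''}$ that is longer than $n$ and leads back to $\alpha$. This word has a prefix in $V_1$, a contradiction.

Hence $K,V_1,V_2$ is a fork, contrary to the assumption.
\qed\end{proof}

\begin{proposition}\label{prop:pspace}
If $A$ has no fork, then $\mathrm{Sound}(A)$ is in PSPACE.
\end{proposition}
\begin{proof}
We define preorders $\le_0,\le_1,\dots$ on the live pairs, and write $D_i(\alpha)=\{\gamma\mid\gamma\le_i\alpha\}$. The preorder $\le_0$ is equality. The preorder $\le_{i+1}$ is generated by $\le_i$ and by all $(\alpha,\beta)$ such that $\alpha$ escapes through $D_i(\alpha)$ to $\beta$. Let $h$ be the total number of states of $G$ and $A$, so that there are at most $2^h$ pairs. We claim that
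\begin{equation}\label{eq:test}
\text{a trap exists if and only if some live pair $\alpha$ escapes through $D_h(\alpha)$ to $\bot$.}
\end{equation}

(If) Let $E(\beta)$ be the union of all sets $Z$ each of whose members escapes through $Z$ to $\beta$. The set $E(\beta)$ has this property itself, and $\beta\in E(\beta)$ if $\beta$ is live. Suppose that $\alpha$ escapes through $E(\alpha)$ to $\beta$. Every run that has been led to the pair $\alpha$ is in a state of $X_\alpha$ and can be continued from there. Hence every member of $E(\alpha)$ escapes through $E(\alpha)$ to $\beta$, and so $E(\alpha)\subseteq E(\beta)$.

By induction on $i$, it follows that $\gamma\le_i\alpha$ implies $E(\gamma)\subseteq E(\alpha)$, and in particular $D_i(\alpha)\subseteq E(\alpha)$. If $\alpha$ escapes through $D_h(\alpha)$ to $\bot$, then $\alpha\in E(\alpha)\subseteq E(\bot)$. Thus $E(\bot)$ is nonempty, and it is a trap.

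(Only if) Let $S$ be a minimal trap, and restrict the preorders to $S$. Call an equivalence class of $\le_i$ {\em terminal\/} if no other class in $S$ lies above it. Assume that no $\alpha\in S$ satisfies $S\subseteq D_i(\alpha)$.

Let $J$ be a terminal class of $\le_{i+1}$. It contains a terminal class $J'$ of $\le_i$. Choose $\alpha\in J'$ and apply Lemma~\ref{lem:exit} to $Z=S\cap D_i(\alpha)$. We obtain $\beta\in S$ with $\alpha\le_{i+1}\beta$ and $\beta\not\le_i\alpha$. A terminal class of $\le_i$ above $\beta$ is then different from $J'$ and is contained in $J$. Hence $\le_{i+1}$ has at most half as many terminal classes as $\le_i$.

The preorder $\le_0$ has at most $2^h$ terminal classes, so the assumption fails for some $i\le h$. Thus $S\subseteq D_h(\alpha)$ for some $\alpha\in S$. Since $S$ is a trap, $\alpha$ escapes through $D_h(\alpha)$ to $\bot$. This proves~\eqref{eq:test}.

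A pair is stored in $h$ bits, and whether it is live can be tested in polynomial space. Given a test for $\le_i$, escaping through $D_i(\alpha)$ is a conjunction of reachability questions in the product of $A$ with the graph of pairs. The relation $\le_{i+1}$ is a further reachability question. By Savitch's algorithm, each level needs polynomial space in addition to its calls to the previous level. The recursion has depth $h$, so~\eqref{eq:test} can be evaluated in polynomial space. Lemma~\ref{lem:trap} completes the proof.
\qed\end{proof}

\subsection{The role of the observer property}
An observer has no loop. Indeed, for $X=A(s)\neq\emptyset$ and $t\in M(X)$, the singleton $\{t\}$ serves $X$, so (P2) and (P3) cannot both hold. Other automata without loops exist, as the example below shows. However, a projection with the observer property is more than sound. It is conflict equivalent to the view of the subsystem and marks the same language. Call $A$ an {\em exact abstraction\/} of $G$ if $G\simeq A$ and $L_m(G)=L_m(A)$.

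\begin{proposition}\label{prop:obs}
Let $A$ be a fixed nonblocking automaton that ignores two events $c$ and $d$. Deciding whether $A$ is an exact abstraction of a given automaton is in P if $A$ is an observer, and PSPACE-hard otherwise. It is EXPTIME-complete if $A$ has a fork.
\end{proposition}
\begin{proof}
Let $A$ be an observer. We can test $G\lesssim A$ and $L_m(G)\subseteq L_m(A)$ in polynomial time. Assume that both hold. Singletons serve $A(s)$ as noted above, so Lemma~\ref{lem:crit} gives $M(A(s))\subseteq M(y)$ for all $y\in G(s)$. Hence $L_m(G)=L_m(A)$, and $M(y)=M(x)$ for all $y\in G(s)$ and $x\in A(s)$. Also $G(s)\neq\emptyset$ for every $s\in L(A)$, so $A\lesssim G$ by~\eqref{eq:suff}.

If $A$ has a fork, take the automaton $G$ from Proposition~\ref{prop:hard}, which satisfies $L_m(G)\subseteq L_m(A)$. Then $A$ is an exact abstraction of the disjoint union of $G$ and $A$ if and only if $G\lesssim A$. Membership in EXPTIME follows from Lemma~\ref{lem:crit}.

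Finally, suppose that $A$ is not an observer. There are $X=A(s_0)$ and $x_0\in X$ with $\act(x_0)\neq\bigcup_{x\in X}\act(x)$. The language $R=s_0\{cc,cd\}^*d$ is prefix-free, and $A(r)=X$ for all $r\in R$. By recoding the universality problem~\cite{MS}, it is PSPACE-hard to decide whether a complete automaton $B$ with $L_m(B)\subseteq R$ satisfies $L_m(B)=R$.

Let $G$ run $A$, $B$, and a complete generator for $R$ in parallel, with the marking of $A$. On a letter that completes a word of $R$, it moves instead to a new state $\hat x$. This state has the transitions of all states of $X$, leading into a separate copy of $A$, and it is marked if some state of $X$ is. If $B$ enters a marked state on that letter, then $G$ may also move to any state of $X$ in the copy. The automaton $G$ is nonblocking, $L_m(G)=L_m(A)$, and $G\lesssim A$ by~\eqref{eq:suff}.

If $r\in R\setminus L_m(B)$, then $G(r)=\{\hat x\}$ and $\act(\hat x)\not\subseteq\act(x_0)$. This is a local failure with the roles of the two automata exchanged, so $A\not\lesssim G$.

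Assume that $L_m(B)=R$. Let $x\in A(s)$, and let $T$ serve $G(s)$. We show that $T$ intersects $M(x)$, which gives $A\lesssim G$ by Lemma~\ref{lem:crit}. If $s\in R\Sigma^*$, then the copy of $x$ belongs to $G(s)$, and we are done. Otherwise $G(s)$ contains a state with $A$-component $x$, and $T$ contains a word $t$ marked from that state. If $st\notin R\Sigma^*$, then $t\in M(x)$. If $st_1\in R$ for a prefix $t_1$ of $t$, then $x$ has a run on $t_1$ to some $x'\in X$. The copy of $x'$ belongs to $G(st_1)$, so $t_1t'\in T$ for some $t'\in M(x')$, and $t_1t'\in M(x)$.
\qed\end{proof}

\subsection{An example}
Let $\Sigma=\{a,b,c,d\}$. Each of the following automata ignores $c$ and $d$, has all states marked, and has the initial set $X=\{x_1,x_2\}$.

In the first, $a$ is guaranteed and $b$ is optional. Its other transitions are $x_1\xrightarrow{a}f$ and $x_2\xrightarrow{a,b}f$. It is not an observer. Every singleton in $M(x_1)$ serves $X$, and every singleton in $M(f)$ serves $\{f\}$. Hence there is no loop, and soundness is in P.

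In the second, the subsystem makes one private choice. Its other transitions are $x_1\xrightarrow{a}f$ and $x_2\xrightarrow{b}f$. The languages $K=\{a,cb\}$ and $V=\{cc\}$ form a loop. To see (P3), note that a sublanguage of $K$ serving $X$ would need $cb$ for $x_2$, and would then fail to serve $x_1$ after $c$. There is no fork. Indeed, a word $v$ leading from a nonempty reachable set back to itself lies in $\{c,d\}^*$, so $v\Sigma^*$ alone serves that set. Soundness is PSPACE-complete.

In the third, the subsystem makes this choice repeatedly: $\delta(x_1,a)=\delta(x_2,b)=X$. Put $K=\{aa,ba\}$, $V_1=\{ab\}$, and $V_2=\{bb\}$. A sublanguage of $K\cup V\Sigma^*$ that serves $X$ must offer both $a$ and $b$ in each of the first two steps. Hence these languages form a fork, and soundness of this two-state abstraction is EXPTIME-complete.

\section{Conclusion}\label{sec:concl}
The conflict preorder is the most general replacement for the observer property in the verification of nonblockingness. We have shown that it is EXPTIME-complete, as are fair testing and the two equivalences. No subexponential procedure can guarantee a substantial reduction whenever one exists. For fixed nonblocking abstractions that ignore two events, loops and forks determine the complexity of soundness completely.

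Two questions are not settled here. For abstractions that ignore fewer than two events, the upper bounds of Theorem~\ref{thm:tri} remain valid, but we do not classify the lower bounds. For exact abstractions that are not observers and have no fork, Proposition~\ref{prop:obs} leaves a gap between PSPACE and EXPTIME.

\appendix
\section{Auxiliary results}
We use three published results. First, $\mathrm{ASPACE}(n)=\mathrm{DTIME}(2^{O(n)})$~\cite{CKS}. Second, universality of nondeterministic automata over a binary alphabet is PSPACE-complete~\cite{MS}. Third, the monadic second-order theory of the tree $\Sigma^*$ with its successor functions is decidable~\cite{Rabin69}, and a satisfiable formula with free set variables is satisfied by regular languages~\cite{Rabin72}.

\begin{lemma}\label{lem:checker}
In each of the following cases, there are fixed alphabets $\Lambda,\Theta$ and a polynomial-time map from words $w$ to checkers $N_w$ such that $N_w$ is positive for $w\in\mathcal{L}$ and negative for $w\notin\mathcal{L}$.
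\begin{enumerate}
\item[(a)] $\mathcal{L}\in\mathrm{DTIME}(2^{O(n)})$. Here $|\Theta|=3$, and $N_w$ has $O(|w|)$ states.
\item[(b)] $\mathcal{L}\in\mathrm{PSPACE}$. Here $|\Theta|=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take a one-tape alternating machine for $\mathcal{L}$ that works in linear space and halts on all computation paths. We may assume that every configuration has two successors, numbered $0$ and $1$, and that halting configurations repeat. Configurations on input $w$ are words of a fixed length $\ell-1=O(|w|)$ over an alphabet $\Gamma$, where $\ell\ge2$. The control state is attached to the scanned symbol. Let $C_0$ be the initial configuration.

Put $\Lambda=(\Gamma\cup\{\#\})\times\{0,1\}$ and $\Theta=\{0,1,\mathrm{reset}\}$. A round without a reset produces a {\em record\/} $\rho=(\sigma,e,u)$, which consists of a symbol and one bit of each player. The record of the scanned cell selects the next move: its bit $e$ is used in an existential state, and its bit $u$ in a universal state. Hence a fixed function $\varphi$ gives the next content of a cell from its own record and those of its two neighbors. We let $\varphi$ preserve $\#$. A finite sequence of records $\rho_1\rho_2\cdots$ with symbols $\sigma_1\sigma_2\cdots$ has an {\em error\/} if
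\begin{enumerate}
\item one of its first $\ell+1$ symbols disagrees with $\#C_0\#$, or
\item $\sigma_{j+\ell}\neq\varphi(\rho_{j-1},\rho_j,\rho_{j+1})$ for some $j\ge2$, or
\item some $\sigma_j$ carries a rejecting state.
\end{enumerate}
The checker guesses an error and enters $\top$ when it has verified it. For the first kind, it uses a path of $\ell+1$ states starting at $y_0$. For the second, it reads three records, stores the value of $\varphi$, skips $\ell-2$ records, and compares. The search for an error of the second or third kind may begin at $y_0$ or at a waiting state. Every state other than $\top$ may move to the waiting state on every record, and moves to $y_0$ on every reset. The checker is complete and has $O(\ell)$ states. From $y_0$, it can reach $\top$ exactly when the records played since the start, or since some reset, have an error before the next reset.

If $w\in\mathcal{L}$, Prover writes the correct symbols, follows a winning strategy of the existential player, and starts again after each reset. No error occurs. If $w\notin\mathcal{L}$, Refuter first resets, whatever the state of the checker, and then follows a winning strategy of the universal player. Prover either writes a wrong symbol or eventually writes a rejecting configuration.

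(b) It suffices to treat non-universality of an automaton $B$ over $\{0,1\}$ with $n$ states. If $B$ is not universal, it rejects a word of length less than $2^n$. Put $\Lambda=\{\#,0,1,\square\}$. An {\em item\/} is a word $\#\nu\sigma$, where $\nu$ is an $n$-bit number and $\sigma\in\{0,1,\square\}$. The following words are {\em forbidden}:
\begin{enumerate}
\item $n+2$ symbols without $\#$;
\item $\#$ followed by $n+2$ symbols that are not of the form $\nu\sigma\#$;
\item two items whose numbers are not consecutive modulo $2^n$;
\item a sequence of items in which exactly the first has number $0$, the last has number $2^n-1$, and the symbols $\sigma$, with $\square$ deleted, spell a word accepted by $B$.
\end{enumerate}
A nondeterministic automaton of polynomial size recognizes the forbidden words. For the third kind, it guesses a wrong bit. The checker starts this automaton at $y_0$ and enters $\top$ on acceptance. Every state other than $\top$ may also move to $y_0$ on every letter. Thus $\top$ is reachable from $y_0$ exactly by the words with a forbidden factor.

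If $B$ rejects a word of length less than $2^n$, Prover pads it with $\square$ to length $2^n$ and repeats the corresponding sequence of items forever. No forbidden factor occurs. An infinite word without forbidden factors of the first three kinds contains a full cycle of the counter. If $B$ is universal, this cycle is forbidden. Then every infinite word leads from every state to $\top$.
\qed\end{proof}

\begin{lemma}\label{lem:rabin}
It is decidable whether a given nonblocking automaton has a pattern of a given degree. If it has one, then it has one that consists of regular languages.
\end{lemma}
\begin{proof}
Fix one of the finitely many nonempty sets $X=A(s_0)$. In the tree $\Sigma^*$, the prefix order, the predicates $x\in\delta(X,r)$, and the relations $r'\in rM(x)$ are definable in monadic second-order logic by describing runs along a path. Hence so is the statement that a set $T$ serves $X$. Definition~\ref{def:fork} is therefore a formula with the free set variables $K,V_1,\dots,V_m$, and both claims follow from~\cite{Rabin69,Rabin72}.
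\qed\end{proof}

\begin{thebibliography}{99}
\bibitem{RW} P.~J. Ramadge, W.~M. Wonham, Supervisory control of a class of discrete event processes, SIAM J. Control Optim. 25 (1987) 206--230.
\bibitem{KMS} J.~Komenda, T.~Masopust, J.~H. van Schuppen, A relaxed framework for coordination control of discrete-event systems, arXiv:1501.07859, 2015.
\bibitem{FM} H.~Flordal, R.~Malik, Compositional verification in supervisory control, SIAM J. Control Optim. 48 (2009) 1914--1938.
\bibitem{JDEDS} J.~Komenda, T.~Masopust, J.~H. van Schuppen, Coordination control of discrete-event systems revisited, Discrete Event Dyn. Syst. 25 (2015) 65--94.
\bibitem{WW} K.~C. Wong, W.~M. Wonham, Hierarchical control of discrete-event systems, Discrete Event Dyn. Syst. 6 (1996) 241--273.
\bibitem{MSR} R.~Malik, D.~Streader, S.~Reeves, Conflicts and fair testing, Int. J. Found. Comput. Sci. 17 (2006) 797--813.
\bibitem{BRV} E.~Brinksma, A.~Rensink, W.~Vogler, Fair testing, in: Proc. CONCUR 1995, LNCS 962, pp. 313--327.
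\bibitem{NC} V.~Natarajan, R.~Cleaveland, Divergence and fair testing, in: Proc. ICALP 1995, LNCS 944, pp. 648--659.
\bibitem{RV} A.~Rensink, W.~Vogler, Fair testing, Inform. and Comput. 205 (2007) 125--198.
\bibitem{WM} S.~Ware, R.~Malik, A state-based characterisation of the conflict preorder, arXiv:1108.0230, 2011.
\bibitem{MS} A.~R. Meyer, L.~J. Stockmeyer, The equivalence problem for regular expressions with squaring requires exponential space, in: Proc. 13th Symposium on Switching and Automata Theory, 1972, pp. 125--129.
\bibitem{Reif} J.~H. Reif, The complexity of two-player games of incomplete information, J. Comput. System Sci. 29 (1984) 274--301.
\bibitem{HRS} H.~B. Hunt III, D.~J. Rosenkrantz, T.~G. Szymanski, On the equivalence, containment, and covering problems for the regular and context-free languages, J. Comput. System Sci. 12 (1976) 222--268.
\bibitem{LS} C.~Lutz, L.~Sabellek, A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic $\mathcal{EL}$, Artificial Intelligence 308 (2022) 103709.
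\bibitem{CKS} A.~K. Chandra, D.~C. Kozen, L.~J. Stockmeyer, Alternation, J. ACM 28 (1981) 114--133.
\bibitem{Rabin69} M.~O. Rabin, Decidability of second-order theories and automata on infinite trees, Trans. Amer. Math. Soc. 141 (1969) 1--35.
\bibitem{Rabin72} M.~O. Rabin, Automata on Infinite Objects and Church's Problem, American Mathematical Society, 1972.
\end{thebibliography}

\end{document}
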